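# The Complexity of Convex Programming under a Curvature Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex programs over a known compact convex set in which the Hessian of each function $f_i$ lies between $Q_i$ and $\kappa Q_i$, for a given positive semidefinite matrix $Q_i$ of its own. Every Lagrangian of such a program can be minimized to relative error $\epsilon$ with $O(\sqrt\kappa\ln(1/\epsilon))$ gradient evaluations. We show that this rate cannot be attained for the program itself. If the size of the program is unrestricted, the worst-case number of rounds of evaluations is $\Theta(\kappa\ln(1/\epsilon))$ for $\kappa\ge 40$ and $\epsilon\le 1/4$. The hard programs have size polynomial in $\kappa$ and $\ln(1/\epsilon)$. The lower bound holds for randomized methods using derivatives of all orders. For deterministic first-order methods it holds even with quadratic constraints.

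Two positive results show where acceleration survives. With $m$ constraints and a start near the path of centers, $O(\sqrt{m\kappa})$ rounds per digit suffice. The maximum of $m$ convex functions, each 1-smooth in its own Euclidean seminorm in which the domain has radius at most $R$, can be minimized to accuracy $\epsilon$ in $O(1+R\sqrt{\ln(2m)/\epsilon})$ rounds.

Key words: convex program, curvature constraint, oracle complexity, acceleration, path of centers

## INTRODUCTION

Jarre [7] compared three conditions under which interior-point methods solve smooth convex programs: self-concordance, a relative Lipschitz condition, and the curvature constraint of Mehrotra and Sun [10]. He related the first two and set the third aside. The curvature constraint lets the Hessian of each function vary by a bounded factor, and requires no relation between the Hessians of different functions. It is the affinely invariant counterpart, for constrained problems, of a bounded condition number. For a fixed factor, the method of [10] takes $O(\sqrt m\ln(1/\epsilon))$ Newton steps. Here we ask how the cost of the best possible method depends on that factor.

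We write the condition as $Q_i\preceq D^2f_i\preceq\kappa Q_i$. Without constraints, the first-order complexity in high dimension is $\Theta(\sqrt\kappa\ln(1/\epsilon))$ [12, 13]. Nesterov [13, Section 2.3] obtained this rate with constraints, up to logarithms, when all functions are smooth and strongly convex in one norm. The later accelerated methods of Xu [15] and of Zhang and Lan [16] also measure curvature in a single norm. For unrelated $Q_i$, the best bound independent of $m$ that we know is $O(\kappa\ln(1/\epsilon))$. It comes from replacing each function by a quadratic majorant, as in Auslender, Shefi and Teboulle [1] and Doikov and Nesterov [4].

Since every Lagrangian has condition number at most $\kappa$ in a known norm, one might expect the answer $\sqrt\kappa$. Our main result, Theorem 1, shows that it is $\kappa$: without a restriction on the size of the program, the best linear rate lies between $1-8/\kappa$ and $1-1/\kappa$. The closest earlier impossibility result we know is that of Dragomir, Taylor, d'Aspremont and Bolte [5] for Bregman methods, which relies on a non-quadratic reference function. In our programs each constraint is $\kappa$-conditioned in the ordinary Euclidean norm of the variables it contains.

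Section 1 fixes the model. Section 2 states the results and describes the hard programs and the methods. The longer proofs are in Section 3.

# 1. PROBLEM AND CONDITIONS

Let $X\subset\mathbb R^n$ be compact and convex, and let $f_0,\dots,f_m\in C^2(\mathbb R^n)$. We consider

$$\lambda^*:=\min\{f_0(x)\mid x\in P\},\qquad P:=\{x\in X\mid f_i(x)\le0,\ 1\le i\le m\}.\tag{1.1}$$

A point of $X$ is *strictly feasible* if $f_i(x)<0$ for all $i\ge1$. We write $\|h\|_Q^2:=h^TQh$ and $u_+:=\max\{u,0\}$. A norm without subscript is Euclidean.

## 1.1. The Curvature Constraint

**Definition (curvature constraint).** Program (1.1) satisfies the curvature constraint with constant $\kappa\ge1$ and reference matrices $Q_i\succeq0$ if

$$Q_i\preceq D^2f_i(x)\preceq\kappa Q_i\qquad\text{for all }x\in\mathbb R^n,\ 0\le i\le m.\tag{1.2}$$

Singular $Q_i$ are allowed, so linear and convex quadratic functions are included. So is $g(Ax)+c^Tx$ whenever $I\preceq D^2g\preceq\kappa I$. A combination $\sum\mu_if_i$ with $\mu_i\ge0$ satisfies (1.2) with the matrix $\sum\mu_iQ_i$ and the same $\kappa$.

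**Remark 1.** The form quoted in [7, Section 1.1.4] is $0\prec c^{-2}D^2f_i(y)\preceq D^2f_i(x)\preceq c^2D^2f_i(y)$. Imposed on all of $\mathbb R^n$, it gives (1.2) with $Q_i=c^{-2}D^2f_i(y)$ and $\kappa=c^4$. Conversely, (1.2) with all $Q_i\succ0$ gives that form with $c=\sqrt\kappa$. Our matching bounds refer to (1.2).

## 1.2. Methods and Their Cost

A method is given $n$, $m$, $X$, $\kappa$, the matrices $Q_i$ and a non-optimal point $x_0\in P$. In a *round* of width $W$ it chooses, for each $i$, up to $W$ points of $\mathbb R^n$ at which to query $f_i$. These points may depend on $i$ and need not be feasible.

A *first-order* method receives values and gradients. A *local* method receives the germ of $f_i$ at each query point, and hence all derivatives that exist there. Computation between rounds is free.

After $T$ rounds the method returns a point $x\in X$. Its relative error is

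$$\operatorname{err}(x):=\frac{f_0(x)-\lambda^*}{f_0(x_0)-\lambda^*}\quad\text{if }x\in P,\qquad \operatorname{err}(x):=\infty\quad\text{otherwise}.$$

All methods proposed below are deterministic and first-order, and query one common point per round.

# 2. BOUNDS AND METHODS

## 2.1. A Simple Method

At $x\in P$ form the majorants

$$U_i(z):=f_i(x)+Df_i(x)(z-x)+\tfrac\kappa2\|z-x\|^2_{Q_i},$$

and move to a minimizer of $U_0$ on $\{z\in X\mid U_i(z)\le0,\ i\ge1\}$. This is the moving balls method of [1], with one ellipsoid shape per constraint. Its analysis is standard (cf. [4]).

**Lemma 1.** Under (1.2) the iterates are feasible, and after $T$ rounds $\operatorname{err}\le(1-1/\kappa)^T$.

**Proof:** Feasibility follows from $f_i\le U_i$. Let $x^*$ be optimal and put $z:=x+(x^*-x)/\kappa$. The left inequality in (1.2) gives $U_i(z)\le(1-1/\kappa)f_i(x)+f_i(x^*)/\kappa$ for all $i$. Hence $z$ is admissible in the subproblem, and the case $i=0$ gives the rate. ■

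## 2.2. The Lower Bound

**Theorem 1 (no acceleration).** Let $\kappa\ge40$ and $T,W\ge1$, and consider methods with $T$ rounds of width $W$.

(a) For every randomized local method there is a program satisfying (1.2), with $f_i\in C^\infty$, on which with probability at least $0.99$

$$\operatorname{err}\ \ge\ \tfrac12\,(1-8/\kappa)^{T+1}.\tag{2.1}$$

(b) For every deterministic first-order method there is a program satisfying (1.2), with quadratic constraints, on which (2.1) holds.

In both cases $f_0$ is affine, $X$ is a polytope, $x_0$ is strictly feasible, and $Q_1,\dots,Q_m$ are coordinate projectors. The numbers $n$, $m$ and the number of inequalities defining $X$ are at most $(\kappa WT)^{O(1)}$.

**Proof:** Subsection 3.2.4. ■

Since $-\ln(1-8/\kappa)\le10/\kappa$, Lemma 1 and Theorem 1 determine the complexity of the class.

**Corollary.** Let $\kappa\ge40$ and $0<\epsilon\le1/4$, and fix any width $W$. The least number $T$ of rounds that guarantees $\operatorname{err}\le\epsilon$ on all programs satisfying (1.2) obeys

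$$\frac\kappa{10}\ln\frac1{2\epsilon}-1\ \le\ T\ \le\ \Big\lceil\kappa\ln\frac1\epsilon\Big\rceil .$$

At the cost of a logarithm, far fewer nonlinear constraints are needed.

**Theorem 2 (cubically many constraints).** Let $\kappa\ge40$, $W=1$ and $2\le T+1\le\kappa/(216\log_2\kappa)$. Then both parts of Theorem 1 hold with $m\le32\kappa^3$ and with (2.1) replaced by $\operatorname{err}\ge1/4$. In part (a), moreover, $0\le f_0\le1$ on $X$, and $x_0$ minimizes $-\sum_{i\ge1}\ln(-f_i)$ over the strictly feasible points.

**Proof:** Subsection 3.2.4. ■

The next three remarks, proved in Subsection 3.2.5, show that the bound survives several changes of the model.

**Remark 2 (infeasible output).** Theorem 1 also holds for minimizing over $X$ a maximum of functions that satisfy (1.2). In that problem every point of $X$ is an admissible output.

**Remark 3 (definite Hessians).** With $1/3$ in place of $1/2$, the bound (2.1) holds for programs in which all $Q_i$ are positive definite and $X$ is a ball containing all solutions of the constraints. It therefore applies to the original class of [10].

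**Remark 4 (exact subproblems).** Part (a) remains true for the following stronger queries. The method names an index $i$ and a function $\chi(x,u)$, possibly infinite and nondecreasing in $u$. It receives the minimizer of $\chi(x,f_i(x))$, assumed to exist and be unique, together with the germ of $f_i$ there. This includes proximal steps and projections onto single constraints.

## 2.3. The Hard Programs

We hide a sequence of secrets that can only be found one after another. This pattern, and the use of thresholds to hide terms from a query, are familiar from parallel lower bounds [11, 3]. The discounted chain in 2.3.3 resembles the one used for value iteration in [6]. The set system in 2.3.2 is that of Kautz and Singleton [8]. The new ingredient is Lemma 3.

### 2.3.1. Masks

Put $L:=\kappa-5$ and $\rho:=8/\kappa$. For a finite set $C$ let

$$\Delta(C):=\Big\{p\in\mathbb R^C\ \Big|\ p\ge0,\ \sum_sp(s)\le1\Big\},\qquad \psi(p):=\|p\|^2-\sum_sp(s).$$

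Note that $\psi\le0$ on $\Delta(C)$.

**Definition (mask).** A function $h\in C^\infty(\mathbb R^C)$ is a *mask* for $s\in C$ if

- (M1) $-I\preceq D^2h\preceq(L+3)I$;
- (M2) $0\le h(p)\le\frac L2\|p\|^2$, and $h(tp)\le t\,h(p)$ for $0\le t\le1$;
- (M3) $h(p)\ge\frac L2\,(p(s)-3/L)_+^2$ for $p\in\Delta(C)$.

**Lemma 2.**

(a) There are masks $h_s$, $s\in C$, with the following property. Given any $N$ points of $\mathbb R^C$, all but at most $NL^2$ of the $h_s$ vanish near every one of these points. Also, $h_s(p)=0$ whenever $p(s)\le1/L$.

(b) Given any $N\ge0$ points of $\mathbb R^C$, all but at most $NL^2$ elements $s$ have a quadratic mask whose value and gradient vanish at these points.

**Proof:** Subsection 3.2.1. ■

### 2.3.2. Valves

Let $g\ge7$ be an integer and let $q\ge g\kappa$ be a power of two. Let $S$ be the set of polynomials of degree at most $g$ over the field $\mathbb F_q$, so that $|S|=q^{g+1}$. The $q^2$ sets $\{s\in S\mid s(z)=y\}$ with $z,y\in\mathbb F_q$ are called *cells*. Each cell has $q^g$ elements. Each $s$ lies in $q$ cells, and two different elements share at most $g$ cells.

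An *open valve* is the following system of $q^2$ constraints on a vector $b\in\Delta(S)$:

$$\psi(b|_C)\le0\qquad\text{for every cell }C.$$

All of them are redundant. To *close the valve at* $s$ with strength $\theta\in[0,1]$, choose a mask $h_C$ for $s$ in each cell $C\ni s$, and replace $\psi$ by $\psi+\theta h_C$ in those $q$ constraints.

**Lemma 3.** In an open or closed valve, the constraint function of a cell $C$ has its Hessian on $\mathbb R^C$ between $I$ and $\kappa I$. Its value at the uniform vector $b\equiv1/|S|$ is at most $-1/(2q)$. For every choice of masks there is a strength $\theta$ such that

$$\max\{b(s)\mid b\in\Delta(S)\text{ satisfies the valve closed at }s\}=\rho.\tag{2.2}$$

**Proof:** Subsection 3.2.2. ■

From now on, closed valves have the least such strength.

One masked constraint only bounds $b(s)$ by about $\sqrt{\mu/\kappa}$, where $\mu$ is the mass of its cell. For $\mu\approx1$ this would lead to the usual rate $1-O(1/\sqrt\kappa)$. But the cells through $s$ are almost disjoint, so one of them carries very little other mass. This brings the bound down to order $1/\kappa$.

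### 2.3.3. A chain of valves

Let $d$ divide $\log_2|S|$, and identify $S$ with the words of length $d$ over an alphabet $\Sigma$ of size $|S|^{1/d}$. For $s\in S$ and $\sigma\in\Sigma$, let $s*\sigma$ be the word obtained by deleting the first letter of $s$ and appending $\sigma$. In Theorem 1 we take $d=1$, so that $\Sigma=S$ and $s*\sigma=\sigma$.

Fix $s_0\in S$ and $J\ge1$. The variables are vectors $a_0,\dots,a_J$ and $b_{j,\sigma}$, for $1\le j\le J$ and $\sigma\in\Sigma$. The polytope $X$ requires that all these vectors lie in $\Delta(S)$ and that

$$a_{j-1}(s)\le(1-\rho)\,a_j(s*\sigma)+b_{j,\sigma}(s)\qquad\text{for all }j,s,\sigma.\tag{2.3}$$

The objective is $f_0:=1-a_0(s_0)$. All coordinates of $x_0$ equal $1/|S|$. Each vector $b_{j,\sigma}$ carries a valve, so $m=J|\Sigma|q^2$. The valves with index $j$ form *link* $j$.

Given letters $\sigma_1,\dots,\sigma_J$, put $s_j:=s_{j-1}*\sigma_j$. The valve $(j,\sigma_j)$ is closed at $s_{j-1}$, and all other valves are open. By Lemma 3, condition (1.2) holds and $x_0$ is strictly feasible. The data given to the method depend neither on the letters nor on the masks.

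**Lemma 4.** This program has $\lambda^*=0$, and every feasible point satisfies

$$f_0\ge(1-\rho)^J\,(1-a_J(s_J)).$$

**Proof:** Subsection 3.2.3. ■

## 2.4. Acceleration along the Path of Centers

The remaining two methods use Nesterov's extrapolation in the form given in [9]. Starting from $z_0=v_0\in X$, put $\alpha_k:=2/(k+1)$ and

$$y_k:=(1-\alpha_k)z_{k-1}+\alpha_kv_{k-1},\qquad z_k:=(1-\alpha_k)z_{k-1}+\alpha_kv_k.\tag{2.4}$$

Round $k$ queries $y_k$ and yields the linearizations $\ell_{i,k}(v):=f_i(y_k)+Df_i(y_k)(v-y_k)$. The two methods differ in their choice of $v_k\in X$.

For strictly feasible $x$ and $t>0$ let

$$\Phi_t(x):=tf_0(x)-\sum_{i=1}^m\ln(-f_i(x)),\qquad E_t(x):=\Phi_t(x)-\min\Phi_t.$$

The first method is a short-step barrier method in which an accelerated composite method (cf. [4]) does the centering.

**Algorithm A.** Start with $x:=x_0$ and $t:=t_0$.

1. Put $\delta_i:=-f_i(x)$ and $H:=tQ_0+\sum_{i\ge1}Q_i/\delta_i$. Let $\chi_i(u):=-\ln(-u)$ for $u\le-\delta_i/2$, continued by its tangent for larger $u$. Put $\Gamma(u_0,\dots,u_m):=tu_0+\sum_{i\ge1}\chi_i(u_i)$.
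2. Perform $N:=\lceil\sqrt{50\kappa}\rceil$ steps of (2.4) from $z_0=x$, where $v_k$ minimizes
$$k\,\Gamma(\ell_{0,k}(v),\dots,\ell_{m,k}(v))+2\kappa\|v-v_{k-1}\|_H^2$$
over $X$. Set $x:=z_N$.
3. If $t\ge2m/\epsilon$, stop. Otherwise multiply $t$ by $1+1/(10\sqrt m)$ and return to step 1.

**Theorem 3.** Assume (1.2) and $m\ge1$, and let $x_0$ be strictly feasible with $E_{t_0}(x_0)\le1/50$. Then Algorithm A returns a strictly feasible $x$ with $f_0(x)-\lambda^*\le\epsilon$ after

$$O\Big(\sqrt{m\kappa}\,\ln\big(2+\tfrac{m}{t_0\epsilon}\big)\Big)$$

rounds.

**Proof:** Subsection 3.2.6. ■

The programs in part (a) of Theorem 2 meet the starting condition with $t_0=1/50$. Up to logarithms, and from such a start, the simple method can therefore be improved when $m\ll\kappa$, and cannot be improved when $m$ is allowed to reach $32\kappa^3$.

## 2.5. Acceleration without a Lower Curvature Bound

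In a single norm, restarts turn the bound $O(1/\sqrt\epsilon)$ for smooth functions into the bound $O(\sqrt\kappa\ln(1/\epsilon))$. One might therefore suspect that the first bound also fails for unrelated norms. It does not.

**Theorem 4.** Let $f_1,\dots,f_m$ satisfy $0\preceq D^2f_i\preceq B_i$ for given matrices $B_i$. Let $x_0\in X$ and $R>0$ be given with $\|x-x_0\|_{B_i}\le R$ for all $x\in X$ and all $i$. Then $F:=\max_if_i$ can be minimized over $X$ to absolute accuracy $\epsilon$ in at most

$$1+48R\sqrt{\log_2(2m)/\epsilon}$$

rounds.

**Proof:** Subsection 3.2.7. ■

In high dimension this is optimal up to the logarithm, by the lower bound for one function [12, 13]. A standard accelerated method in the norm of $\sum B_i$ gives $m$ in place of $\log_2(2m)$.

We use an accelerated level method, as in Lan [9], but let its norm change multiplicatively. Weighted sums of squares with adaptive weights also underlie Sherman's method for $\ell_\infty$ regression [14].

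**Algorithm B (test of a level $\lambda$).** Put $K_0:=X$ and $w_{i,0}:=1$, and run (2.4) from $z_0=x_0$. Step $k$ is as follows.

1. Put $K_k:=\{v\in K_{k-1}\mid\ell_{i,k}(v)\le\lambda\text{ for all }i\}$. If $K_k$ is empty, report $\min_XF>\lambda$.
2. Let $v_k$ minimize $\sum_iw_{i,k-1}\|v-x_0\|^2_{B_i}$ over $K_k$.
3. Put $w_{i,k}:=w_{i,k-1}\big(1+\|v_k-v_{k-1}\|_{B_i}^2/(4R^2)\big)$.

## 2.6. Concluding Remarks

### 2.6.1. Restarts

Theorem 4 and Remark 2 together show that restarting has no analogue for unrelated norms. The lower curvature bound on $f_i$ does not control $\|x-x^*\|_{Q_i}$ in terms of the optimality gap, because the multiplier of $f_i$ may be zero.

### 2.6.2. What is not settled

Consider bounds of the form $\sqrt\kappa\,m^\beta$ times logarithmic factors, from a start near the path of centers. Theorems 2 and 3 place the best exponent $\beta$ in $[1/6,1/2]$, and we do not know its value. Nor do we know whether part (b) of Theorem 1 extends to randomized methods. Finally, our upper bounds count evaluations only, and assume that the explicit convex subproblems are solved exactly.

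# 3. APPENDIX

Subsection 3.1 contains two inequalities used for the upper bounds. Subsection 3.2 proves the statements of Section 2.

## 3.1. Two Auxiliary Lemmas

**Lemma 5.** Let $0\preceq D^2f_i\preceq B$ and $A_k:=k(k+1)/2$. For any choice of the $v_k$ in (2.4),

$$A_kf_i(z_k)\le A_{k-1}f_i(z_{k-1})+k\,\ell_{i,k}(v_k)+\|v_k-v_{k-1}\|_B^2.$$

**Proof:** Since $z_k-y_k=\alpha_k(v_k-v_{k-1})$,

$$f_i(z_k)\le(1-\alpha_k)\ell_{i,k}(z_{k-1})+\alpha_k\ell_{i,k}(v_k)+\tfrac12\alpha_k^2\|v_k-v_{k-1}\|_B^2.$$

Multiply by $A_k$, and use $\ell_{i,k}\le f_i$, $A_k\alpha_k=k$ and $A_k\alpha_k^2\le2$. ■

**Lemma 6 (simultaneous bound on the movement).** In Algorithm B, for every $i$,

$$\sum_k\|v_k-v_{k-1}\|_{B_i}^2\le4R^2\log_2(2m).$$

**Proof:** Translate and scale so that $x_0=0$ and $R=1$, and write $\|\cdot\|_i$ for $\|\cdot\|_{B_i}$. Put

$$V_k:=\sum_iw_{i,k-1}(2-\|v_k\|_i^2),\qquad M_k:=\sum_iw_{i,k-1}\|v_k-v_{k-1}\|_i^2.$$

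Since $\|v_k-v_{k-1}\|_i\le2$, we have $w_{i,k}\le2w_{i,k-1}$. Since $v_{k+1}\in K_k$, the optimality of $v_k$ gives

$$\sum_iw_{i,k-1}\big(\|v_{k+1}\|_i^2-\|v_k\|_i^2\big)\ge\sum_iw_{i,k-1}\|v_{k+1}-v_k\|_i^2\ge\tfrac12M_{k+1}.$$

In step $k$ the weights increase by $M_k/4$ in total. Hence

$$V_{k+1}\le\sum_iw_{i,k-1}(2-\|v_{k+1}\|_i^2)+\tfrac12M_k\le V_k-\tfrac12M_{k+1}+\tfrac12M_k.$$

Thus $V_k+M_k/2$ is nonincreasing. Its first value is $\sum_i(2-\frac12\|v_1\|_i^2)\le2m$. As $2-\|v_k\|_i^2\ge1$, it follows that

$$\sum_iw_{i,k}\le V_k+M_k/4\le2m.$$

Now apply $1+u\ge2^u$, valid for $0\le u\le1$, to each factor of $w_{i,k}$. ■

## 3.2. Proofs for Section 2

### 3.2.1. Proof of Lemma 2

(a) Choose $\varphi\in C^\infty(\mathbb R)$ with $\varphi=0$ on $(-\infty,0]$, with $0\le\varphi''\le1$, and with $\varphi''=1$ on $[1/L,\infty)$. Then

$$\tfrac12(u-1/L)_+^2\le\varphi(u)\le\tfrac12u_+^2,\qquad0\le\varphi'(u)\le u_+.$$

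Put

$$\nu(p):=\sqrt{1+\|p\|^2},\qquad r(p):=p(s)-\nu(p)/L,\qquad h_s(p):=L\varphi(r(p)).$$

Then

$$D^2h_s=L\varphi''(r)\,Dr^TDr-\varphi'(r)\,D^2\nu.$$

Here $0\preceq D^2\nu\preceq I/\nu$, $\varphi'(r)\le\nu$ and $L\|Dr\|^2\le L(1+1/L)^2\le L+3$. This proves (M1).

The first part of (M2) follows from $r(p)\le\|p\|$. For the second part, $\nu(tp)\ge t\nu(p)$ gives $r(tp)\le t\,r(p)$, and $\varphi$ is convex and nondecreasing with $\varphi(0)=0$. On $\Delta(C)$ we have $\nu\le\sqrt2$, which gives (M3). If $p(s)\le1/L$, then $r(p)\le0$ and $h_s(p)=0$.

Finally, $h_s$ vanishes near $p$ unless $p(s)\ge\nu(p)/L$. For a given $p$, fewer than $L^2$ coordinates can be that large.

(b) Let $\Pi$ be the orthogonal projector onto the span of the $N$ points, and let $e_s$ denote the unit vectors. Since $\sum_s\|\Pi e_s\|^2\le N$, all but at most $NL^2$ elements satisfy $\|\Pi e_s\|\le1/L$. For such an $s$ put

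$$u:=e_s-\Pi e_s,\qquad h(p):=\tfrac L2(u^Tp)^2.$$

The value and gradient of $h$ vanish on the span. From $\|u\|\le1$ we get (M1) and (M2). On $\Delta(C)$ we have $u^Tp\ge p(s)-1/L$, which gives (M3). ■

### 3.2.2. Proof of Lemma 3

The Hessian bounds follow from $D^2\psi=2I$ and (M1). By (M2), the value at the uniform vector is at most

$$-\frac1q\Big(1-\frac{1+L/2}{|S|}\Big)\le-\frac1{2q}.$$

Let $c(\theta)$ denote the maximum in (2.2). It is nonincreasing in $\theta$, and $c(0)=1$.

We first show $c(1)\le\rho$. Let $b$ be feasible for $\theta=1$. Every $s'\ne s$ lies in at most $g$ of the $q$ cells through $s$. By averaging, one of these cells, say $C$, satisfies

$$\sum_{s'\in C}b(s')\le b(s)+g/q\le b(s)+1/L.$$

The constraint of this cell and (M3) give

$$\tfrac L2\,(b(s)-3/L)_+^2\le h_C(b|_C)\le-\psi(b|_C)\le b(s)+1/L.$$

For $y:=Lb(s)$ this reads $(y-3)_+^2\le2y+2$, so $y\le7$. Hence $c(1)\le7/(\kappa-5)\le8/\kappa$, because $\kappa\ge40$.

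It remains to show that $c$ is continuous. Let $\theta<\theta'$ be so close that $t:=1-L(\theta'-\theta)/2\ge0$. By (M2), every mask $h$ satisfies

$$\psi(tp)+\theta'h(tp)\le t\big[\psi(p)+\theta h(p)-(1-t)\|p\|^2+(\theta'-\theta)h(p)\big]\le t\,[\psi(p)+\theta h(p)].$$

So if $b$ is feasible for $\theta$, then $tb$ is feasible for $\theta'$. Therefore $t\,c(\theta)\le c(\theta')\le c(\theta)$. The intermediate value theorem now gives (2.2). ■

### 3.2.3. Proof of Lemma 4

Clearly $f_0\ge0$ on $X$. Put $a_j:=e_{s_j}$, and put $b_{j,\sigma}:=e_{s_{j-1}}$ for $\sigma\ne\sigma_j$. Let $b_{j,\sigma_j}$ attain the maximum in (2.2). Then all valve constraints hold.

Inequality (2.3) is trivial unless $s=s_{j-1}$. For $s=s_{j-1}$ its right side is at least $1$ if $\sigma\ne\sigma_j$, and equals $(1-\rho)+\rho$ if $\sigma=\sigma_j$. So this point is feasible, and $\lambda^*=0$.

For an arbitrary feasible point, (2.2) and (2.3) give $a_{j-1}(s_{j-1})\le(1-\rho)a_j(s_j)+\rho$. Equivalently,

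$$1-a_{j-1}(s_{j-1})\ge(1-\rho)(1-a_j(s_j)).$$

Apply this for $j=1,\dots,J$. ■

### 3.2.4. Proof of Theorems 1 and 2

Take parameters as in Subsection 2.3 with

$$q^{g-6}\ge WT^2,\qquad J:=(T+1)d.\tag{3.1}$$

We first prove both parts of Theorem 1 with the bound $\frac12(1-\rho)^J$. Draw $\sigma_1,\dots,\sigma_J$ independently and uniformly from $\Sigma$, and condition on the random choices of the method.

*A modified run.* In round $\tau$, let the links $j\le\tau d$ answer truthfully, and let the other links answer as if all their valves were open. Call a query to link $j$ in round $\tau$ *early* if $\tau d<j$.

In part (a), the closed valves use the masks of Lemma 2(a). In part (b), the masks of link $j$ are chosen once all its early queries have been made. For each of the $q$ constraints to be masked, we take a quadratic mask whose value and gradient vanish at the early queries to that constraint. If there is none, we take the mask of Lemma 2(b) for $N=0$. These choices follow a fixed rule.

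By induction, the queries of round $\tau$ in the modified run depend only on $\sigma_1,\dots,\sigma_{(\tau-1)d}$. The output depends only on $\sigma_1,\dots,\sigma_{Td}$.

*The modified run is usually the true run.* Each constraint receives at most $WT$ early queries. Call $s$ *exposed* at a valve if it is an exceptional element in Lemma 2 for one of the constraints of that valve and its early queries. At most $q^2WTL^2$ elements are exposed at any valve.

Suppose that link $j$ has early rounds, and let $\tau$ be the last of them. Then $j-d>(\tau-1)d$. The pair $(s_{j-1},\sigma_j)$ consists of the letters $\sigma_{j-d},\dots,\sigma_j$. It is therefore uniform and independent of all early queries to link $j$.

We have $L\le q$ and $d\le(g+1)\log_2q\le q^2$. By (3.1), the probability that $s_{j-1}$ is exposed at the valve $(j,\sigma_j)$ for some $j$ is at most

$$\frac{Jq^2WTL^2}{|S|}\le\frac{2WT^2q^6}{q^{g+1}}\le\frac2q.$$

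Outside this event, every answer of the modified run is correct for the true program. The two runs then coincide.

*The output.* In the modified run, $s_J=(\sigma_{Td+1},\dots,\sigma_J)$ is uniform and independent of the output. At most one element $s$ has $a_J(s)>1/2$. Note that $q\ge512$. So with probability at least $1-3/q>0.99$, the two runs coincide and $a_J(s_J)\le1/2$.

In that case the output is either infeasible, or Lemma 4 and $0<f_0(x_0)\le1$ give

$$\operatorname{err}\ge\tfrac12(1-\rho)^J.$$

In part (a) the program depends on the letters alone. Averaging yields fixed letters for which this event has probability at least $0.99$ over the choices of the method. In part (b), take any letters for which the event occurs.

*Parameters for Theorem 1.* Take $g=7$ and $d=1$, and let $q$ be the least power of two with $q\ge7\kappa WT^2$. Then (3.1) holds with $J=T+1$. The numbers of variables and constraints are $O(T|S|^2)=O(Tq^{16})$.

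*Parameters for Theorem 2.* The hypothesis implies $\kappa\ge256$ and $T\le\kappa$. Take $g=8$, a power of two $q$ with $8\kappa\le q<16\kappa$, and $|\Sigma|=2$. Then (3.1) holds, and $d=9\log_2q\le13.5\log_2\kappa$. Hence $J\le\kappa/16$, and

$$(1-\rho)^J\ge1-J\rho\ge\tfrac12,\qquad m=2Jq^2\le32\kappa^3.$$

The description of $X$ has $O(J|S|)=O(\kappa^{10})$ variables and inequalities.

It remains to check that $x_0$ minimizes the barrier in part (a). Fix a valve and a point $z\in\mathbb F_q$. The $q$ cells belonging to $z$ partition $S$. Masks are nonnegative, so the slacks of these $q$ constraints add up to at most

$$\sum_sb(s)-\|b\|^2\le1-1/|S|.$$

At the uniform vector the masks vanish, the $q$ slacks are equal, and their sum attains this bound. By the inequality of the arithmetic and geometric means, their product is maximal there. ■

### 3.2.5. Proof of Remarks 2, 3 and 4

*Remark 2.* Put $F:=\max\{f_0,\ f_0+2qf_1,\dots,f_0+2qf_m\}$. Each of these functions satisfies (1.2), and $F=f_0$ on $P$. For $x\in X$ let

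$$v:=2q\max_{i\ge1}f_i(x)_+,\qquad x':=(x+vx_0)/(1+v).$$

By Lemma 3 and convexity, $x'$ is feasible. Since $0\le f_0\le1$ on $X$, we have $f_0(x')\le f_0(x)+v=F(x)$. In particular, $\min_XF=0$. If $x$ satisfies $a_J(s_J)\le1/2$, then so does $x'$, and Lemma 4 gives $F(x)\ge\frac12(1-\rho)^J$. The rest of 3.2.4 is unchanged.

*Remark 3.* Add the inequalities of $X$ to the list of constraints, and replace $X$ by a ball containing it. Add $\frac\eta2\|x\|^2$ to every function and $\eta I$ to every reference matrix. Then (1.2) still holds, and feasible points of the new program are feasible for the old one.

Start from $a_j\equiv1/(4|S|)$ and $b_{j,\sigma}\equiv1/(2|S|)$. This point satisfies all old inequalities with a positive margin that does not depend on the letters or masks. Mixing it with an old optimal point shows that the new optimal value tends to $0$ as $\eta\to0$, uniformly in the letters and masks. For sufficiently small $\eta$, the argument of 3.2.4 gives $\operatorname{err}\ge\frac13(1-\rho)^J$.

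*Remark 4.* Regard the minimizer returned for an early query as the query point. It is computed for the unmasked function, so it is determined by the query. If the mask vanishes near this point, then the point also minimizes $\chi$ for the masked function, because masks are nonnegative and $\chi$ is nondecreasing in $u$. So 3.2.4 applies again. ■

### 3.2.6. Proof of Theorem 3

Fix $t$ and a minimizer $\bar x$ of $\Phi_t$. Put

$$\bar\delta_i:=-f_i(\bar x),\qquad r_i(z):=-f_i(z)/\bar\delta_i,\qquad\Lambda:=tf_0+\sum_{i\ge1}f_i/\bar\delta_i,\qquad\bar H:=tQ_0+\sum_{i\ge1}Q_i/\bar\delta_i.$$

Since $D\Lambda(\bar x)=D\Phi_t(\bar x)$, the point $\bar x$ minimizes $\Lambda$ over $X$. By (1.2),

$$Y(z):=\Lambda(z)-\Lambda(\bar x)\ge\tfrac12\|z-\bar x\|_{\bar H}^2\qquad(z\in X).$$

With $\omega(r):=r-1-\ln r$, the definitions give

$$t\,(f_0(z)-f_0(\bar x))=Y(z)+\sum_i(r_i(z)-1),\qquad E_t(z)=Y(z)+\sum_i\omega(r_i(z)).\tag{3.2}$$

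*Centering.* Suppose $E_t(x)\le1/50$. Both $\omega(4/5)$ and $\omega(5/4)$ exceed $1/50$, so $4/5\le r_i(x)\le5/4$. Hence $H\preceq\frac54\bar H$ and $\|x-\bar x\|_H^2\le1/20$.

Let $G(z):=\Gamma(f_0(z),\dots,f_m(z))$. The function $\Gamma$ is convex and nondecreasing. Its partial derivatives are at most $t$ for $i=0$ and at most $2/\delta_i$ for $i\ge1$. Lemma 5 with $B=\kappa Q_i$ therefore gives

$$A_kG(z_k)\le A_{k-1}G(z_{k-1})+k\,\Gamma(\ell_{0,k}(v_k),\dots,\ell_{m,k}(v_k))+2\kappa\|v_k-v_{k-1}\|_H^2.$$

By the choice of $v_k$ and $\ell_{i,k}\le f_i$, the last two terms add up to at most

$$kG(\bar x)+2\kappa\|\bar x-v_{k-1}\|_H^2-2\kappa\|\bar x-v_k\|_H^2.$$

Summing over $k$ yields

$$G(z_N)-G(\bar x)\le\frac{2\kappa}{20A_N}\le\frac1{250}.$$

As in (3.2), we have $G(z)-G(\bar x)=Y(z)+\sum_i\omega_i(r_i(z))$, where each $\omega_i$ is convex on $\mathbb R$ and agrees with $\omega$ on $[5/8,\infty)$. All these terms are nonnegative, so $r_i(z_N)\ge4/5$. Thus $z_N$ is strictly feasible and $E_t(z_N)=G(z_N)-G(\bar x)\le1/250$.

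*Update of $t$.* We use the usual dual estimate (cf. [2, Section 11.5]). Let $x:=z_N$. Since $\omega(r)\ge\frac25(r-1)^2$ for $0<r\le5/4$, we have $\sum_i(r_i(x)-1)^2\le1/100$. Hence

$$\sum_i(r_i(x)-1)\le\sqrt m/10.$$

Put $\gamma:=1/(10\sqrt m)$ and $t':=(1+\gamma)t$. By (3.2),

$$\Phi_{t'}(z)-\Phi_{t'}(\bar x)=(1+\gamma)Y(z)+\sum_i\big[\omega(r_i(z))+\gamma(r_i(z)-1)\big].$$

Each bracket is at least $\ln(1+\gamma)-\gamma\ge-\gamma^2/2$. So the right side is at least $-1/200$ for every strictly feasible $z$. At $z=x$ it is at most $1.1/250+1/100$. Therefore $E_{t'}(x)\le0.0194<1/50$, and the hypothesis of the centering step is restored.

*Termination.* For an optimal point $x^*$ we have $tf_0(\bar x)-m=\Lambda(\bar x)\le\Lambda(x^*)\le t\lambda^*$. Together with (3.2), this gives

$$t(f_0(x)-\lambda^*)\le m+\tfrac1{250}+\tfrac{\sqrt m}{10}\le2m.$$

So the stopping rule is correct. It is reached after $O(\sqrt m\ln(2+m/(t_0\epsilon)))$ passes. Each pass takes $N$ rounds, the first of which queries $y_1=x$ and supplies the $\delta_i$. ■

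### 3.2.7. Proof of Theorem 4

The set $K_k$ contains every point of $X$ with $F\le\lambda$. A report of Algorithm B is therefore correct. If no report is made within $N$ steps, then Lemmas 5 and 6 give

$$F(z_N)\le\lambda+\frac{4R^2\log_2(2m)}{A_N}\le\lambda+\frac{8R^2\log_2(2m)}{N^2}.\tag{3.3}$$

We maintain a lower bound $\lambda_-$ for $\min_XF$, a number $\delta$, and a point at which $F\le\lambda_-+\delta$. To begin, use one round at $x_0$ and minimize the maximum of the linearizations over $X$. The minimum value and a minimizer give such data with $\delta=R^2/2$.

While $\delta>\epsilon$, run Algorithm B with

$$\lambda:=\lambda_-+\delta/2,\qquad N:=\Big\lceil R\sqrt{32\log_2(2m)/\delta}\,\Big\rceil.$$

After a report, replace $\lambda_-$ by $\lambda$. Otherwise replace the point by $z_N$ and use (3.3). In either case $\delta$ may be replaced by $3\delta/4$.

The number being rounded up is at least $8$, so $N\le6.4R\sqrt{\log_2(2m)/\delta}$. These bounds form a geometric sequence, with sum at most

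$$\frac{6.4}{1-\sqrt{3/4}}\,R\sqrt{\log_2(2m)/\epsilon}\ \le\ 48R\sqrt{\log_2(2m)/\epsilon}.\qquad■$$
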